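# The Quadratic Cost of Expert Evaluation in Multi-Round Agentic Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization whose AI workflow revises answers, or passes tasks along a cascade of models, may want a different release threshold in each of the $T$ rounds. We study how many expert evaluations this requires when the error rate of released answers must be certified. For one threshold from a fixed set, the budget of Cho and Sun (2026) grows like $\log T$. For round-dependent thresholds, we show that the minimax budget is $\Theta(\{T^2+T\log(1/\eta)+\log(1/\delta)\}/\Delta_e^2)$, where $\Delta_e$ is the quality margin and $\delta,\eta$ are failure probabilities. Having experts read every attempt on every pilot task is therefore rate-optimal. Our main theorem shows that $T^{2-o(1)}/\Delta_e^2$ evaluations remain necessary with unlimited AI executions, adaptive evaluation, and arbitrary deployment rules. This holds for a pass/fail verifier and a fixed margin, even when suitable thresholds would automate every task and only an inverse-polynomial share is requested. The proof uses Ruzsa–Szemerédi graphs to build a hash function that a first-pass rule can evaluate. When attempts are exchangeable, a nearly linear budget suffices.

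## 1 Introduction

Organizations that delegate work to AI must decide which answers to release without review. In a generate–verify workflow, a generator makes up to $T$ attempts and a verifier scores each one. The first attempt that passes a threshold is released, and a human expert takes over if none passes. Because verifiers make mistakes, the threshold must be calibrated against expert judgments, which are expensive.

Cho and Sun (2026) formalize this problem and quantify the expert effort. Their rules use one threshold and a round limit. With a fixed set of thresholds, their budget grows only logarithmically in $T$. They also ask whether adaptive evaluation and general history-dependent deployment could do much better. Their lower bound settles the dependence on the quality margin and the confidence levels, but it does not involve $T$.

A single threshold is restrictive, since a score can mean different things in different rounds. On the difficult questions in their case study, 13.46% of first-round passes at threshold 0.90 are wrong, compared with 24.68% of later first passes. Model cascades likewise use a separate threshold at each stage.

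The cost of this flexibility is not obvious. Fitting $T$ thresholds takes on the order of $T$ pilot tasks, and each task produces $T$ answers. Yet a rule releases only one answer per task, and the scores determine which one. One might therefore hope to locate the relevant answers with cheap AI executions and show experts only those.

We prove that, in the worst case, no such strategy saves a polynomial factor in $T$.

### 1.1 Related Literature and Our Contributions

**Calibration of Multi-Stage Workflows.** Learn-then-Test approves candidate rules using labeled calibration data (Angelopoulos et al., 2025). Stage-specific thresholds appear in cascades of language models and judges (Chen et al., 2024; Jung et al., 2025; He et al., 2026). Hegazy et al. (2026) obtain valid stopping in generator–verifier loops from logs in which every round is labeled. We ask whether that much labeling is necessary.

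**Sample Complexity of Threshold Rules.** The closest learning result concerns sequential posted prices with correlated values (Jin et al., 2024). There, the number of complete sample paths needed is roughly linear in the number of thresholds. If observations are bought individually, this leaves a gap between $T$ and $T^2$. Partial feedback multiplies sample complexity by about the number of actions for some policy classes (Agarwal et al., 2012), but not in every setting (Erez et al., 2024). Section 2 explains why the usual product constructions give only a linear bound here.

**Proof Techniques.** We use the finite-population device of Cho and Sun (2026) and the local indistinguishability of random parity constraints (Bogdanov et al., 2002). Our treatment of noisy labels adapts the polynomial method and fractional quantum queries (Beals et al., 2001; Cleve et al., 2009); see also Ben-David and Blais (2020). We bound overfitting by information, as in Russo and Zou (2016). The induced-matching graph is due to Alon, Moitra and Sudakov (2013). Obtaining independence from an acyclic graph of table entries is standard in hashing (Czech et al., 1992; Pagh and Pagh, 2008). To our knowledge, the recursive routing construction that connects these tools is new.

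We make three contributions.

**Exact Evaluation Rate.** We determine the minimax budget for deploying round-dependent thresholds, jointly in $T$, the quality margin, and both confidence levels.

**Limits of Flexible Procedures.** We prove a $T^{2-o(1)}$ lower bound in the unrestricted information model of Cho and Sun (2026). It also rules out weak approximations to the attainable automation rate.

**The Role of Workflow Design.** We show that exchangeable attempts, such as independent retries, admit a nearly linear budget.

Section 2 states the problem, Section 3 gives the procedure, and Section 4 presents the bounds. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Problem Setup

We use the workflow model of Cho and Sun (2026). A task $X$ has law $P_X$. In round $t\in[T]=\{1,\dots,T\}$, the generator produces an answer $C_t$ from the preceding history. The verifier then draws a score $S_t\in[0,1]$ given $(X,C_t)$. An expert evaluation of a pair $(x,c)$ returns the error label $1-Q(x,c)$, where $Q$ is a fixed binary quality function. These components form an environment $P$. The task space is infinite, and the answer space has at least $T$ elements.

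A **schedule** is a vector $s\in([0,1]\cup\{\infty\})^T$. It releases the first answer with $S_t\ge s_t$ and escalates if there is none. For any rule $\pi$, let $r(\pi)$ be its probability of releasing an answer and $b(\pi)$ its probability of releasing a wrong one. Write $e(\pi)=b(\pi)/r(\pi)$ when $r(\pi)>0$.

**Example 1 (Round limits and cascades).** A common threshold with a round limit is a schedule that is constant and then infinite. A cascade is a workflow in which a different model answers in each round. The schedule $(\infty,\dots,\infty)$ escalates every task.

Throughout, we assume
$$\alpha,\delta,\eta\in(0,1/4],\qquad 0<\Delta_e\le\alpha/10,\qquad r_{\rm tar},\Delta_r>0,\qquad r_{\rm tar}+\Delta_r\le1 .$$
Here $\Delta_r$ is slack above the automation target.

A calibration procedure may execute the workflow any almost surely finite number of times. It may request at most $n$ expert evaluations, chosen adaptively. It returns a measurable, possibly randomized, history-dependent rule $\widehat\pi$, which receives no further labels. We impose two requirements.

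- **Quality protection.** In every environment, $\mathbb P\{b(\widehat\pi)\le\alpha r(\widehat\pi)\}\ge1-\delta$.
- **Target attainment.** If some schedule has $r(s)\ge r_{\rm tar}+\Delta_r$ and $e(s)\le\alpha-\Delta_e$, then $\mathbb P\{r(\widehat\pi)\ge r_{\rm tar}\}\ge1-\eta$.

Let $n^\star$ be the smallest budget at which both can be met. Let $n^\star_{\rm sch}\ge n^\star$ be the smallest budget when $\widehat\pi$ must be a schedule or a random mixture of schedules.

**Proposition 1 (Release patterns).** *On any $m$ trajectories, schedules induce at most $\binom{m+T}{T}$ vectors of release rounds. The class of release events and the class of erroneous-release events each have VC dimension below $4T$.*

Suppose $m$ tasks could each be steered independently to any of $K\ge2$ rounds. Then $K^m\le\binom{m+T}{T}$, which forces $Km\le5eT$. Hard instances made of independent choices therefore contain only $O(T)$ alternatives to inspect. A quadratic bound needs a different mechanism.

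## 3 Proposed Method

The procedure is deliberately simple. It selects one schedule from a fully evaluated pilot and tests it on fresh answers. We count expert evaluations and do not address the computational cost of selection.

### 3.1 Pilot Evaluations and Selection

For a sufficiently large absolute constant $C$, set
$$m=\left\lceil \frac{C\alpha}{r_{\rm tar}\Delta_e^2}\Big(T\log\frac1{\alpha r_{\rm tar}}+\log\frac1\eta\Big)\right\rceil,\qquad 
n_0=\left\lceil\frac{72\alpha}{\Delta_e^2}\log\frac3{\delta\eta}\right\rceil,$$
and let $\xi=\min\{\Delta_r/2,\ \Delta_er_{\rm tar}/6\}$.

**Algorithm 1 (Schedule calibration).**

1. Run $m$ tasks for all $T$ rounds and evaluate every answer. Let $\widehat b(s)$ be the fraction of these tasks on which $s$ releases a wrong answer.
2. Run $\lceil C(T+\log(1/\eta))/\xi^2\rceil$ further tasks without evaluation. Let $\widehat r(s)$ be the fraction on which $s$ releases an answer.
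3. Among schedules with $\widehat r(s)\ge r_{\rm tar}+\Delta_r/2$ and $\widehat b(s)\le(\alpha-2\Delta_e/3)\widehat r(s)$, choose $\widehat s$ to maximize $\widehat r$. If there is none, escalate every task.
4. Evaluate $n_0$ answers released by $\widehat s$ on fresh tasks, and let $Z$ count the errors. Deploy $\widehat s$ if $\mathbb P\{\mathrm{Bin}(n_0,\alpha)\le Z\}\le\delta$. Otherwise, escalate every task.

### 3.2 Deployment and Quality Guarantee

**Theorem 1 (Quality Protection).** *Algorithm 1 terminates almost surely, uses at most $Tm+n_0$ evaluations, and satisfies quality protection.*

Only the last step is needed for safety. Since it tests one schedule, $\delta$ does not affect the size of the pilot.

## 4 Theoretical Results

### 4.1 Expert Effort for Deploying a Schedule

**Theorem 2 (Sufficient Evaluations).** *Algorithm 1 satisfies target attainment. Hence, for an absolute constant $C$,*
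$$n^\star_{\rm sch}\le \frac{C\alpha}{\Delta_e^2}\left\{\frac{T}{r_{\rm tar}}\Big(T\log\frac1{\alpha r_{\rm tar}}+\log\frac1\eta\Big)+\log\frac1\delta\right\}.$$

**Theorem 3 (Matching Lower Bound).** *There is an absolute constant $c>0$ such that, whenever $\Delta_r\le r_{\rm tar}$,*
$$n^\star_{\rm sch}\ge\frac{c\,\alpha}{\Delta_e^2}\Big\{T^2+T\log\frac1\eta+\log\frac1\delta\Big\}.$$

In this range, with $\alpha$ and $r_{\rm tar}$ fixed, the two theorems give
$$n^\star_{\rm sch}=\Theta\!\left(\frac{T^2+T\log(1/\eta)+\log(1/\delta)}{\Delta_e^2}\right).$$
Choosing tasks and answers adaptively thus improves on exhaustive evaluation by at most a constant factor in the worst case.

### 4.2 Fundamental Limits under Unrestricted Deployment

An organization need not deploy a schedule. It could train a separate verifier, or memorize which kinds of tasks are answered well in which rounds. Our main result covers all such rules.

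**Theorem 4 (Fundamental Lower Bound).** *For every $\varepsilon\in(0,1)$ and positive integer $A$, there is a constant $c=c(\varepsilon,A)>0$ such that, whenever $r_{\rm tar}+\Delta_r\le T^Ar_{\rm tar}$,*
$$n^\star\ge\frac{c\,\alpha}{\Delta_e^2}\Big\{T^{2-\varepsilon}+T\log\frac1\eta+\log\frac1\delta\Big\}.$$

The bound is uniform in the margin. In particular, $n^\star=T^{2-o(1)}$ when all other parameters are fixed.

Taking $r_{\rm tar}=T^{-A}$ and $\Delta_r=1-r_{\rm tar}$ shows how far capability and evidence can diverge. A schedule may safely automate every task, while justifying the automation of even a $T^{-A}$ share takes almost quadratic effort.

**Remark 1 (Scope of the lower bounds).** The hard workflows are deterministic given the task and may be disclosed to the procedure in full. The verifier has two possible scores, and the good schedule uses only the thresholds $1/2$ and $1$. With more score levels, the good schedule can also be made increasing or decreasing: rescale the scores of the $T$ rounds into disjoint ordered subintervals.

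**Proof sketch.** We use the early rounds as *gates* and call the others *final rounds*. Each task has a type, which determines the gates at which it passes. A schedule opens a set $U$ of gates and one final round. A task reaches that round if it passes no open gate.

In each final round, a hidden sign raises or lowers the error rate of each type. Under the null, all signs are independent, and the procedure cannot find a useful safe rule. Under the alternative, one final round has favorable signs on the types that avoid $U$. If any $d$ of these signs still look independent, the procedure must inspect about $d$ types in each final round.

For Theorem 3, we take $O(T)$ types and let each sign be the parity of three gates. This gives $d=\Omega(T)$. An unrestricted rule could memorize so few types, so Theorem 4 needs many more than $T^2$. Parities of $k$ gates then give $d=T^{1-O(1/k)}$, but only a $2^{-k}$ share of tasks avoids $U$. This suffices only for small margins.

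For a fixed margin, the schedule itself encodes a secret hash function. We arrange the gates as the leaves of two trees, with an induced-matching graph at each internal node. A typical type passes many gates, but exactly one in each tree is eligible to be opened. The secret determines which one. A quarter of the tasks then avoid $U$, while any $T^{1-o(1)}$ signs look independent.

### 4.3 Exchangeable Attempts

Call an environment *exchangeable* if the pairs $(C_t,S_t)$, $t\in[T]$, are exchangeable given $X$. Independent retries without feedback have this property.

**Theorem 5 (Nearly Linear Effort).** *Fix $\alpha$ and $r_{\rm tar}$. A modification of Algorithm 1 satisfies quality protection in every environment, and target attainment in every exchangeable environment, with*
$$n=O\!\left(\frac{T\log^3(2T)+\log(2T)\log(1/\eta)+\log(1/\delta)}{\Delta_e^2}\right).$$

The modification evaluates one answer per pilot task. It picks the answer with the $i$th highest score with probability proportional to $1/i$. The quadratic cost therefore requires attempts that are not exchangeable, as under revision or in a cascade.

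## 5 Conclusion and Discussion

Allowing the release threshold to vary by round raises the worst-case expert effort from at most logarithmic to essentially quadratic in the number of rounds. For deploying a schedule, evaluating every attempt is optimal up to a constant. For deploying any rule, it is optimal up to a factor $T^{o(1)}$.

We do not know whether this last factor can be removed. We also have not matched the dependence on $r_{\rm tar}$ or the logarithm in $\alpha$, and our lower bounds do not cover margins close to $\alpha$. The hard workflows are artificial and their constants are poor, so the results limit distribution-free guarantees and do not predict the cost for a particular system. Finding conditions on revision that give the savings of Theorem 5 is a natural next step.

---

# Supplementary Material

## A Proofs

The symbols $c,C$ denote positive constants that may change between occurrences. Supporting Lemmas S4–S6 appear in Section A.8.

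### A.1 Proof of Proposition 1

Given the tasks remaining at round $t$, the sets that a threshold can release are nested. Each is therefore determined by its size. By induction, the release pattern is determined by $T$ nonnegative counts with sum at most $m$. There are $\binom{m+T}{T}$ such vectors. Since $\binom{5T}{T}\le(5e)^T<2^{4T}$, neither class shatters $4T$ trajectories. ∎

### A.2 Proof of Theorem 1

Almost surely, every observed round-$t$ score $u$ satisfies $\mathbb P(S_t\ge u)>0$. A selected schedule releases some observed task, so $r(\widehat s)>0$ and the last step terminates.

Conditional on the first three steps, $Z\sim\mathrm{Bin}(n_0,e(\widehat s))$. If $e(\widehat s)>\alpha$, then $Z$ stochastically dominates $\mathrm{Bin}(n_0,\alpha)$, and approval has probability at most $\delta$. Escalating every task is always safe. ∎

### A.3 Proof of Theorem 2

**Step 1. Control the estimates uniformly.** Apply Proposition 1 and Lemma S4 with $\nu=\alpha r_{\rm tar}$ and $\gamma=\Delta_e/(20\alpha)$. With probability at least $1-\eta/3$,
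$$|\widehat b(s)-b(s)|\le\gamma\{\widehat b(s)+b(s)+\alpha r_{\rm tar}\}\quad\text{for all }s.\tag{S1}$$
The same lemma with $\nu=1/2$ gives $\sup_s|\widehat r(s)-r(s)|\le\xi$ with probability at least $1-\eta/3$. Assume both events hold.

If $r(s)\ge r_{\rm tar}$ and $\min\{b(s),\widehat b(s)\}\le\alpha r(s)$, then (S1) gives
$$|\widehat b(s)-b(s)|\le\frac{3\gamma\alpha\, r(s)}{1-\gamma}\le\frac{\Delta_e r(s)}6 .$$

**Step 2. Analyze the selection.** The schedule in the target-attainment condition satisfies $\widehat r\ge r_{\rm tar}+\Delta_r/2$ and
$$\widehat b\le(\alpha-5\Delta_e/6)r\le(\alpha-2\Delta_e/3)\widehat r .$$
Hence a schedule is selected. The selected schedule has $r\ge r_{\rm tar}$ and $\widehat b\le(\alpha-\Delta_e/2)r$. Step 1 then gives $e(\widehat s)\le\alpha-\Delta_e/3$.

**Step 3. Establish approval.** Put $z=(\alpha-\Delta_e/6)n_0$. Chernoff's inequality bounds both $\mathbb P(Z>z)$ and $\mathbb P\{\mathrm{Bin}(n_0,\alpha)\le z\}$ by $\exp\{-n_0\Delta_e^2/(72\alpha)\}\le\delta\eta/3$. Thus approval fails with probability at most $\eta/3$. ∎

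### A.4 A Reduction for the Lower Bounds

A **gate system** with $G$ gates and $M$ types consists of fixed sets $A_1,\dots,A_M\subseteq[G]$ and a random pair $(U,\sigma)$, where $U\subseteq[G]$ and $\sigma\in\{\pm1\}^M$.

- It has **advantage** $\beta$ if, with probability at least $0.99$,
$$\frac1M\sum_{x:\,A_x\cap U=\varnothing}\sigma_x\ge\beta .$$
- It has **order** $d$ and **defect** $\zeta$ if, for every $W\subseteq[M]$ with $|W|\le d$, each value of $\sigma_W$ has probability at least $(1-\zeta)2^{-|W|}$.

**Lemma S1.** *Consider a gate system with $G\le T/2$, advantage $\beta$, order $d$, and defect $\zeta\le0.1$. Put*
$$a=1.2\Delta_e/\beta,\qquad \rho=r_{\rm tar}+\Delta_r,\qquad \kappa=\rho/r_{\rm tar},$$
*and assume $a\le\alpha$. Suppose a procedure with budget $n$ meets both requirements. For a sufficiently large absolute constant $C_0$, suppose also that either*

*(i) it outputs mixtures of schedules and $M\ge C_0\kappa^2T/\beta^2$, or*

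*(ii) $M\ge C_0\kappa^2(1+na^2/\alpha)/\beta^2$.*

*Then $n\ge cTd/a$. If $\zeta=0$, then $n\ge cTd\alpha/a^2$. The constant $c$ is absolute.*

*Proof.* **Step 1. Construct the environments.** A task is a pair $(x,i)$. Its type $x$ equals $0$ with probability $1-\rho$ and is otherwise uniform on $[M]$. Its copy index $i$ is independent and uniform on $[I]$. In this proof, $o(1)$ refers to $I\to\infty$ with everything else fixed.

The generator returns $C_t=t$. A type $x\ge1$ receives score $1/2$ if $t\in A_x$ or $t>G$. All other scores are zero.

Put $p=\alpha+\Delta_e/10$. Given signs $\sigma_{x,t}$ for $x\in[M]$ and $t>G$, draw the error label of each task–answer pair once, independently. Its mean is $p-a\sigma_{x,t}$ if $x\ge1$ and $t>G$, and $p$ otherwise. Pairs outside the support receive a fixed label. Each realization defines a deterministic quality function, so both requirements apply to it.

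Under $\mathbb Q_0$, all signs are independent and uniform. Under $\mathbb Q_\ell$, for $\ell>G$, the signs of round $\ell$ are instead drawn from the gate system. Unlabeled observations have the same law in all cases. Repeating an evaluation reveals nothing, so we assume there are no repeats.

**Step 2. Express the error of a deployed rule.** The transcript, including internal randomness and unlabeled observations, determines the rule's release probabilities. Let $w_{x,t}$ be its probability of releasing answer $t$ on type $x$, averaged over copies. Define
$$\Gamma=\frac1M\sum_{x=1}^M\sum_{t>G}w_{x,t}\sigma_{x,t}.$$
Given the signs and the transcript, unevaluated labels are independent and keep their original means. Each task has mass at most $1/I$. Bounding the evaluated labels directly and the others by their variance gives
$$\mathbb E\big|b(\widehat\pi)-\{p\,r(\widehat\pi)-a\rho\Gamma\}\big|\le n/I+I^{-1/2}.\tag{S2}$$
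Let $E=\{r(\widehat\pi)\ge r_{\rm tar}\}$. This event is determined by the transcript.

**Step 3. Show that the target is attained under each alternative.** Under $\mathbb Q_\ell$, consider the schedule with threshold $1/2$ on $U\cup\{\ell\}$ and $1$ elsewhere. Its automation rate is $\rho$. It releases answer $\ell$ exactly on the types $x\ge1$ with $A_x\cap U=\varnothing$.

When the advantage event holds, its expected error rate given $(U,\sigma)$ is at most $p-a\beta=\alpha-1.1\Delta_e$. The realized rate concentrates as $I\to\infty$. Target attainment therefore gives $\mathbb Q_\ell(E)\ge0.99\cdot\frac34-o(1)\ge0.74$ for large $I$.

**Step 4. Show that the target is rarely attained under the null.** Put $g=\beta/(13\kappa)$, and note that $(p-\alpha)r_{\rm tar}/(a\rho)=\beta/(12\kappa)>g$. By (S2), outside an event of probability $o(1)$, a safe rule satisfying $E$ has $\Gamma\ge g$.

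For fixed $w$, the inner sums in $\Gamma$ are independent, centered, and in $[-1,1]$. Hoeffding's inequality gives
$$\mathbb P(\Gamma\ge g)\le e^{-Mg^2/2}.\tag{S3}$$

In case (i), schedules have at most $3^T$ behaviors on this workflow, and $\Gamma$ is linear under mixing. A union bound gives $\mathbb Q_0(\Gamma\ge g)\le0.01$.

In case (ii), compare the law of the signs and transcript with a reference law. Under the reference, the signs are uniform and every label has mean $p$ regardless of them. There $w$ is independent of the signs, so (S3) applies. By Lemma S5, the divergence from the reference is at most $na^2/\{p(1-p)\}\le2na^2/\alpha$, and
$$\mathbb Q_0(\Gamma\ge g)\le\frac{2na^2/\alpha+\log2}{Mg^2/2}\le0.01 .$$

In either case, quality protection gives $\mathbb Q_0(E)\le0.27$ for large $I$.

**Step 5. Find a final round that receives few evaluations.** Let $n_\ell$ count evaluations of answer $\ell$. Some $\ell>G$ has $\mathbb E_{\mathbb Q_0}n_\ell\le2n/T$. For $E'=E\cup\{n_\ell>20n/T\}$, Markov's inequality gives $\mathbb Q_0(E')\le0.37$, while $\mathbb Q_\ell(E')\ge0.74$.

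The event $E'$ can be decided with at most $20n/T$ evaluations in round $\ell$, by halting just before that number is exceeded. All observations that do not depend on the signs of round $\ell$ can be treated as internal randomness. Lemma S6 now gives both bounds. ∎

### A.5 Proof of Theorem 3

**Step 1. Construct a gate system from parities.**

**Lemma S2.** *Fix $k\ge3$. For all sufficiently large $G$ and all $M\ge G$, there is a gate system with advantage $0.96\cdot2^{-k}$, defect zero, and order*
$$d=\left\lfloor\frac Gk\Big(\frac{G}{4ekM}\Big)^{2/(k-2)}\right\rfloor .$$

*Proof.* For each type $x$, draw $k$ gates independently and uniformly, and let $A_x$ be the set drawn. Let $U$ be a uniform subset of $[G]$. Set $\sigma_x=+1$ if an even number of the $k$ draws lie in $U$, and $\sigma_x=-1$ otherwise.

The product of the signs of $j$ types has mean zero over $U$ unless every gate occurs an even number of times among their $kj$ draws. In that case the draws can be paired into equal pairs, which has probability at most $(kj/G)^{kj/2}$. For $1\le j\le d$,
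$$\binom Mj\Big(\frac{kj}G\Big)^{kj/2}\le\left\{\frac{ekM}{G}\Big(\frac{kj}{G}\Big)^{k/2-1}\right\}^j\le4^{-j}.$$
Thus, with probability at least $2/3$ over the draws, any $d$ signs are independent and uniform.

Types avoiding $U$ have sign $+1$. Given $U$, their number is $\mathrm{Bin}(M,(1-|U|/G)^k)$, so their fraction tends to $2^{-k}$ in probability. By Markov's inequality, the stated advantage holds for all but an $o(1)$ fraction of the draws. Fix draws with both properties. ∎

**Step 2. Obtain the quadratic term.** Take $k=3$, so that $\beta=0.12$ and $a=10\Delta_e\le\alpha$. Take $G=\lfloor T/2\rfloor$ and $M=\lceil4C_0T/\beta^2\rceil$. Since $\kappa\le2$, case (i) of Lemma S1 applies. For large $T$ we have $d\ge cT$, and hence $n^\star_{\rm sch}\ge c\alpha T^2/\Delta_e^2$.

**Step 3. Obtain the confidence terms.** This standard change of measure applies to unrestricted procedures and every $\kappa$. Use the workflow of Lemma S1 with $G=0$ and $M=1$. Under $\mathbb Q_0$, let every label have mean $\alpha+\Delta_e$. Under $\mathbb Q_\ell$, lower the mean for type $1$ in round $\ell$ to $\alpha-2\Delta_e$.

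As in (S2), realized errors concentrate around their means. Hence $\mathbb Q_0(E)\le\delta+o(1)$ and $\mathbb Q_\ell(E)\ge1-\eta-o(1)$.

Each evaluation in round $\ell$ contributes at most $C\Delta_e^2/\alpha$ to the transcript divergence in either direction. Other evaluations contribute nothing. Choose $\ell$ with $\mathbb E_{\mathbb Q_0}n_\ell\le n/T$. Apply Lemma S5 to $E^c$ in one direction and to $E$ in the other, and let $I\to\infty$. This gives
$$\frac{Cn\Delta_e^2}{T\alpha}\ge\frac34\log\frac1\eta-\log2\ge\frac14\log\frac1\eta,\qquad \frac{Cn\Delta_e^2}{\alpha}\ge\frac14\log\frac1\delta.\tag{S4}$$
The first inequality also supplies the quadratic term when $T$ is bounded. The largest of the three lower bounds is at least their average, which proves the theorem. ∎

### A.6 Proof of Theorem 4

The central step is a gate system with constant advantage, almost linear order, and any polynomial number of types.

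**Lemma S3.** *Fix $\varepsilon\in(0,1)$ and a positive integer $A'$. For all sufficiently large $T$, there is a gate system with at most $T/2$ gates, $M=T^{A'}$ types, advantage $0.24$, defect $0.1$, and order $d\ge T^{1-\varepsilon}$.*

*Proof.* Choose integers $q,J\ge2$ and set
$$i_0=J^2,\qquad i_1=i_0+8J+1,\qquad B=i_1+J+5 .$$
Let $D$ be the largest integer with $2(18q)^{DB}\le T/2$. Put $N=q^D$ and $d=N^{i_0}$. As $T\to\infty$,
$$\frac{\log d}{\log T}\longrightarrow\frac{J^2}{B}\cdot\frac{\log q}{\log(18q)} .$$
Fix $q,J$ so that this limit exceeds $1-\varepsilon$. All asymptotics below are as $T\to\infty$. In particular, $B$ is constant and $\log M=O(\log N)$.

**Step 1. Color a nearly complete graph by induced matchings.** This step follows Alon, Moitra and Sudakov (2013). Let $V=[q]^D$, and let $\mu$ be the mean of $\|y-z\|^2$ for independent uniform $y,z\in V$. Define
$$\mathcal E=\big\{(y,z)\in V^2:\ \big|\|y-z\|^2-\mu\big|\le D\big\}.$$
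By Chebyshev's inequality, $|\mathcal E|\ge(1-q^4/D)N^2$.

The number of integer vectors of squared norm at most $2D$ is at most $2^{2D}(\sum_{j\in\mathbb Z}2^{-j^2})^D\le9^D$. Greedy coloring therefore gives a map $f:V\to[9^D]$ that separates distinct points within squared distance $2D$. Give $(y,z)\in\mathcal E$ the color
$$\chi(y,z)=(y+z,\ f(y)).$$
There are at most $(18q)^D$ colors. A color together with either endpoint determines the other endpoint.

Let $\mathrm{Row}(y)$ be the set of colors of edges with first endpoint $y$. Define $\mathrm{Col}(z)$ likewise for the second endpoint. We claim that
$$\mathrm{Row}(y)\cap\mathrm{Col}(z)=\{\chi(y,z)\}\qquad\text{for }(y,z)\in\mathcal E.\tag{S5}$$
Indeed, suppose that edges $(y,z')$ and $(y',z)$ have the same color. Then $y+z'=y'+z$, and the parallelogram identity gives
$$2\|y-y'\|^2=\|y-z'\|^2+\|y'-z\|^2-2\|y-z\|^2\le4D .$$
Since $f(y)=f(y')$, we get $y=y'$ and then $z=z'$.

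**Step 2. Define the gates and the secret routing.** Take two trees of depth $B$ in which the children of each internal node are indexed by the colors. Their leaves, in any order, are the gates.

Give each type $x$ an *address* $\phi_x(v)\in V$ at every internal node $v$. Let $A_x$ contain the leaves whose path from the root exits each internal node $v$ through a color in $\mathrm{Row}(\phi_x(v))$. We first draw all addresses independently and uniformly, and fix them after Step 4.

To generate $(U,\sigma)$, draw an independent uniform *seed* $\psi(v)\in V$ at each internal node. Also draw an independent uniform *coin* in $\{\pm1\}$ at each leaf. A leaf is *eligible* if its path exits each internal node $v$ through a color in $\mathrm{Col}(\psi(v))$. Let $U$ be the set of eligible leaves with coin $-1$.

Route type $x$ from each root as follows. At $v$, it moves to the child $\chi(\phi_x(v),\psi(v))$ if $(\phi_x(v),\psi(v))\in\mathcal E$. Otherwise it is *lost*. If $x$ reaches a leaf in both trees, let $\sigma_x$ be the product of the two coins. Otherwise, let $\sigma_x$ be an independent uniform sign.

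By (S5) and induction on depth, a leaf reached by $x$ is the only eligible leaf of $A_x$ in that tree. Hence a type that is never lost avoids $U$ exactly when both its coins are $+1$. In that case $\sigma_x=+1$.

Over addresses and seeds, a given type is lost with probability at most $2Bq^4/D$. By Markov's inequality, with probability $1-o(1)$ the addresses satisfy
$$\mathbb E_\psi[\text{fraction of types lost in either tree}]\le D^{-1/2}.\tag{S6}$$

**Step 3. Bound pairwise collisions.** Put $K=\lceil\log^2T\rceil$. Fix distinct types $x,x'$ and a node $v$ whose children are internal. There are at most $N$ children indexed by $\mathrm{Row}(\phi_x(v))$. At each, the two addresses agree independently with probability $1/N$. The probability of $K$ or more agreements is at most $1/K!$. A union bound over at most $M^2T$ choices shows that, with probability $1-o(1)$, this never happens.

Two types at a node move to the same child only if their addresses there agree. Over the seed, each particular child is reached with probability at most $1/N$. So two distinct types started together at any node remain together for $h\ge1$ moves with probability at most $(K/N)^{h-1}$. Since $K^B\le N$ for large $T$,
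$$\mathbb P_\psi(\text{they remain together for }h\text{ moves})\le N^{2-h},\qquad h\ge0.\tag{S7}$$

**Step 4. Bound the loads for every small set of types.** Fix $W\subseteq[M]$ with $|W|=d$. Let $\mathcal L_W$ be the event that every node at depth $i_0$ receives at most $N^2$ types of $W$.

For a node $v$ at depth $i$ and $\mathbf y\in V^i$, the *bin* $(v,\mathbf y)$ consists of the types of $W$ whose addresses at the proper ancestors of $v$ are $\mathbf y$. If any types of $W$ reach $v$, they form exactly one such bin, which we call *active*. The colors on the path and $\mathbf y$ determine the required seeds. Hence each bin at depth $i$ is active with probability at most $N^{-i}$.

Set $\Lambda_i=8^iN^{i_0-i+3/2}$. For $i<i_0$, call a bin $(v,\mathbf y)$ *bad* if it has at most $\Lambda_i$ members and more than $\Lambda_{i+1}$ of them share an address at $v$.

Condition on the addresses at depths below $i$. Different bins at depth $i$ involve disjoint sets of address variables, so they are bad independently. Since $\Lambda_{i+1}=8\Lambda_i/N$, each is bad with probability at most $N(e/8)^{\Lambda_{i+1}}\le Ne^{-\Lambda_{i+1}}$. There are at most $T^2$ bins at this depth, and $\Lambda_{i+1}\ge N^{3/2}$. Thus, for every integer $j\ge1$,
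$$\mathbb P_\phi(\text{at least }j\text{ bad bins at depth }i)\le(T^2Ne^{-\Lambda_{i+1}})^j\le e^{-j\Lambda_{i+1}/2}.$$
For $j=\lceil4d\log M/\Lambda_{i+1}\rceil$, this is at most $M^{-2d}$.

Take a union bound over the at most $M^d$ sets $W$ and the $i_0$ depths. With probability $1-o(1)$, every $W$ has at most $4d\log M/\Lambda_{i+1}\le4N^{i-1/2}\log M$ bad bins at each depth $i<i_0$.

If no bad bin is active, induction bounds the loads at depth $i$ by $\Lambda_i$. Since $\Lambda_{i_0}\le N^2$,
$$\mathbb P_\psi(\mathcal L_W^c)\le4i_0N^{-1/2}\log M=o(1)\qquad\text{for every }W.\tag{S8}$$
Fix addresses for which (S6), (S7), and (S8) all hold.

**Step 5. Exclude short cycles at an intermediate depth.** Fix $W$ of size $d$. Form a bipartite multigraph $H$ on the depth-$i_1$ nodes of the two trees. Each type of $W$ that reaches this depth in both trees contributes an edge. Parallel edges count as a cycle of length two. On $\mathcal L_W$, every node at this depth receives at most $N^2$ types of $W$.

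Fix $1\le j\le J$, condition on the first tree's seeds, and run the following random exploration. Choose $x_1$ uniformly from $W$. For $l=1,\dots,j$:

1. Choose $x_{2l}$ uniformly from the types in $W\setminus\{x_1\}$ that reach the same depth-$i_1$ node of the first tree as $x_{2l-1}$.
2. Reveal the seeds at depths below $i_1$ on the route of $x_{2l}$ in the second tree.
3. If $l<j$, choose $x_{2l+1}$ uniformly from the types of $W$ that reach the same depth-$i_1$ node of the second tree as $x_{2l}$.

Stop if a required node or choice does not exist. The set in item 3 is determined by the revealed seeds, so all unrevealed seeds remain independent and uniform.

Follow $x_1$ in the second tree as far as the revealed seeds allow. If it is seen to be lost, set $\Phi=0$. Otherwise, let $v$ be its first node with an unrevealed seed, and set $\Phi=N^{\mathrm{depth}(v)}$. Initially $\Phi=1$.

Item 2 changes $\Phi$ only if $x_{2l}$ also reaches $v$. No seed in the subtree of $v$ has yet been revealed. If the last revealed node shared by the two types is $h$ levels below $v$, then $\Phi$ grows by a factor of at most $N^{h+1}$. By (S7), each iteration multiplies the conditional expectation of $\Phi$ by at most
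$$\sum_{h=0}^BN^{h+1}N^{2-h}\le N^4 .$$
By Markov's inequality, the exploration ends with $\Phi=N^{i_1}$ with probability at most $N^{4j-i_1}$.

Now suppose $\mathcal L_W$ holds and $H$ has a cycle of length $2j$. Given all seeds, the exploration traces that cycle with probability at least $d^{-1}N^{-4j}$. It then ends with $\Phi=N^{i_1}$, because $x_{2j}$ and $x_1$ share their depth-$i_1$ node in the second tree. Therefore
$$\mathbb P_\psi(\mathcal L_W,\ H\text{ has a cycle of length }2j)\le dN^{8j-i_1}\le N^{-1}.\tag{S9}$$

**Step 6. Exclude all cycles at the leaves.** Condition on the seeds at depths below $i_1$ in both trees. Suppose that $\mathcal L_W$ holds and that $H$ has no cycle of length at most $2J$. Let $H'$ be the analogous multigraph on the leaves.

A cycle of $H'$ projects to a closed walk in $H$ with distinct edges. This walk contains a cycle, so it has more than $2J$ edges. Any $J+1$ consecutive edges of it form a simple path in $H$. At each of the $J$ inner vertices of this path, the two incident types remain together for $B-i_1=J+5$ further moves.

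For a fixed path, these $J$ events concern disjoint subtrees and are independent. By (S7), each has probability at most $N^{-J-3}$. The graph $H$ has at most $2dN^{2J}$ paths with $J+1$ edges. Hence $H'$ has a cycle with conditional probability at most
$$2N^{J^2+2J-J(J+3)}=2N^{-J}.$$
Together with (S8) and (S9), this shows that $H'$ is a forest with probability $1-o(1)$, uniformly in $W$.

**Step 7. Verify the order and the advantage.** On a forest, the products of independent uniform vertex coins along the edges are independent and uniform. This follows by removing vertices of degree one in turn. Lost types have independent signs. So $\sigma_W$ is exactly uniform given any seeds for which $H'$ is a forest. The system therefore has order $d$ and defect $o(1)$, with smaller sets handled by marginalization.

Let $F_0$ be the fraction of lost types. Let $F$ be the fraction that are never lost and have both coins equal to $+1$. The sum defining the advantage is at least $F-F_0$.

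By (S6), $F_0\to0$ in probability. Also, $\mathbb E[F\mid\psi]=(1-F_0)/4$. Types sharing no leaf have independent coins, so (S7) gives $\mathbb E\,\mathrm{Var}(F\mid\psi)\le1/M+2N^{2-B}$. Thus $F-F_0\to1/4$ in probability, which proves the lemma. ∎

**Completing the proof of Theorem 4.** The confidence terms follow from (S4), which also covers bounded $T$. It remains to prove $n\ge c\alpha T^{2-\varepsilon}/\Delta_e^2$ for large $T$.

We may assume $n\le\alpha T^2/\Delta_e^2$. Take $M=T^{2A+3}$. Since $\kappa\le T^A$ and $na^2/\alpha\le1.44T^2/\beta^2$, condition (ii) of Lemma S1 holds for any fixed $\beta$ once $T$ is large. Fix an integer $k\ge3$ with $(4A+4)/(k-2)\le\varepsilon$.

Suppose first that $\Delta_e\le0.8\cdot2^{-k}\alpha$. Use Lemma S2 with $G=\lfloor T/2\rfloor$. Then $a\le\alpha$, $\zeta=0$, and $d\ge cT^{1-\varepsilon}$. Lemma S1 gives $n\ge c\alpha T^{2-\varepsilon}/\Delta_e^2$.

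Suppose instead that $\Delta_e>0.8\cdot2^{-k}\alpha$. Use Lemma S3, for which $a=5\Delta_e\le\alpha$. Lemma S1 gives $n\ge cT^{2-\varepsilon}/\Delta_e$. The claim follows because $1/\Delta_e>0.8\cdot2^{-k}\alpha/\Delta_e^2$.

All constants depend only on $\varepsilon$ and $A$. ∎

### A.7 Proof of Theorem 5

**Step 1. Bound the release probability of each rank.** Sort the $T$ attempts on a task by decreasing score, breaking ties at random. Let $Y_{(i)}$ be the error label at rank $i$. Let $w_i(s)$ be the probability that $s$ releases this attempt when the attempts are presented in uniformly random order. This probability depends only on the scores. Exchangeability gives $b(s)=\mathbb E\sum_iw_i(s)Y_{(i)}$.

For $i<j$, take an order in which rank $j$ is released, and swap ranks $i$ and $j$. Rank $i$ passes in its new position. If it previously appeared earlier and failed, rank $j$ fails there too. Hence the new order releases rank $i$. The swap is injective, so $w_i(s)\ge w_j(s)$. Since the weights sum to at most one, $w_i(s)\le1/i$.

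**Step 2. Estimate all error probabilities.** Let $h_T=\sum_{i\le T}1/i$. On each pilot task, draw a rank $R$ with $\mathbb P(R=i)=1/(ih_T)$ and evaluate that answer. Then $f_s=R\,w_R(s)Y_{(R)}$ lies in $[0,1]$ and has mean $b(s)/h_T$. Let $\widehat b(s)$ be $h_T$ times its sample mean.

On $m$ records, the values of $f_s$ depend only on the position of each $s_t$ among $mT$ scores. There are at most $(mT+1)^T$ possibilities, so the pseudo-dimension is $O(T\log(2T))$.

Apply Lemma S4 with $\nu=\alpha r_{\rm tar}/h_T$ and $\gamma=\Delta_e/(20\alpha)$. It gives (S1) with probability at least $1-\eta/3$ from
$$O\big(\{T\log^3(2T)+\log(2T)\log(1/\eta)\}/\Delta_e^2\big)$$
evaluations. Use this estimate in place of the first step of Algorithm 1. The proofs of Theorems 1 and 2 then apply unchanged. ∎

### A.8 Supporting Lemmas

**Lemma S4 (Relative deviations; Li, Long and Srinivasan, 2001).** *Let $\mathcal F$ be a pointwise measurable class of $[0,1]$-valued functions with pseudo-dimension at most $v\ge1$, and let $\gamma,\nu,\eta\in(0,1/2]$. For an absolute constant $C$, an i.i.d. sample of size at least $C\{v\log(1/\nu)+\log(1/\eta)\}/(\gamma^2\nu)$ satisfies, with probability at least $1-\eta$,*
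$$|\widehat{\mathbb E}f-\mathbb Ef|\le\gamma(\widehat{\mathbb E}f+\mathbb Ef+\nu)\quad\text{for all }f\in\mathcal F.$$

Our classes are pointwise measurable because finite thresholds can be approached from below by rationals.

**Lemma S5 (Standard divergence bounds).** *For any event $F$,*
$$P(F)\log\{1/P'(F)\}\le\mathrm{KL}(P,P')+\log2 .$$
*The divergence between two transcript laws of an adaptive procedure is the expected sum of the conditional divergences of its observations. For Bernoulli laws, $\mathrm{KL}(u,v)\le(u-v)^2/\{v(1-v)\}$.*

**Lemma S6 (Limited independence and noisy queries).** *Let $0<a\le p\le1/2$. Suppose a query to $x$ returns a fresh $\mathrm{Bernoulli}(p-a\sigma_x)$ variable. Consider a randomized adaptive test making at most $m$ queries. Let $\theta$ be the absolute difference between its acceptance probabilities under uniform signs and under signs of order $d$ and defect $\zeta$. Then*
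$$\theta\le\zeta+2am/d .$$
*If $\zeta=0$, then also $\theta\le4\sqrt{2ma^2/(pd)}$.*

*Proof.* **Step 1. Simulate noisy queries by exact ones.** Generate each response as $\mathbf 1\{u\le p-a\sigma_x\}$ with a fresh uniform variable $u$. The sign must be read only when $u\in(p-a,p+a]$. This happens more than $d$ times with probability at most $2am/d$.

Otherwise, fix the uniform variables and the test's randomness. The test then reads at most $d$ signs adaptively. Under the second law, each possible record has at least $1-\zeta$ times its probability under uniform signs. The two laws of the record are thus within $\zeta$ in total variation. This proves the first bound.

**Step 2. Expand the square root of the transcript probability.** By averaging and padding, assume that the test is deterministic and makes exactly $m$ queries. For a response $o\in\{0,1\}$, write
$$\sqrt{\mathbb P(o\mid\sigma_x)}=f_0(o)+f_1(o)\sigma_x .$$
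Put $h=\sum_of_1(o)^2$. Since both response laws sum to one, $\sum_of_0(o)f_1(o)=0$ and $\sum_of_0(o)^2=1-h$. The inequality $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$ gives $h\le a^2/\{2p(1-p)\}\le a^2/p$.

For a response sequence $\mathbf o\in\{0,1\}^m$, let $x_t$ be the query determined by $o_1,\dots,o_{t-1}$. Define vectors indexed by $\mathbf o$ through
$$\Psi_z(\mathbf o)=\prod_{t=1}^m\{f_0(o_t)+zf_1(o_t)\sigma_{x_t}\}=\sum_{j=0}^mz^j\Psi^{(j)}(\mathbf o).$$
Summing over $o_m,\dots,o_1$ in that order gives $\langle\Psi_z,\Psi_{z'}\rangle=(1-h+hzz')^m$ for every $\sigma$ and all real $z,z'$. Comparing coefficients shows that the vectors $\Psi^{(j)}$ are orthogonal, with $\|\Psi^{(j)}\|^2=\mathbb P\{\mathrm{Bin}(m,h)=j\}$.

**Step 3. Truncate to low degree.** Let $\widetilde\Psi=\sum_{j\le d/2}\Psi^{(j)}$. Then $\|\widetilde\Psi\|\le1$, and Markov's inequality gives $\|\Psi_1-\widetilde\Psi\|^2\le2mh/d$.

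Given $\sigma$, the acceptance probability is the sum of $\Psi_1(\mathbf o)^2$ over accepting sequences. By the Cauchy–Schwarz inequality, it is within $2\sqrt{2mh/d}$ of the corresponding sum for $\widetilde\Psi$. That sum is a polynomial of degree at most $d$ in $\sigma$. When $\zeta=0$, it has the same mean under both sign laws. This proves the second bound. ∎
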